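# A Stability-Free Proof of Selection-Conditioned Risk Control for Anchored Threshold Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model that may abstain needs a threshold at which its accepted answers have a controlled error rate. SC-LEC (Wang et al., 2026a) finds one by searching a rank window above a certified anchor. Its main theorem rests on two certificates with separate proofs, one of which compares a full-data fit with every leave-one-out fit. We prove the theorem, with its original hypotheses and constants, without that stability analysis. Both certificates follow from one inequality involving the probability of abstaining and the probability of accepting beyond the anchor. The link between them is that the anchor's margin is at most $\alpha$ times the probability of *not* accepting beyond it. The stability certificate then takes one line and comes out strictly stronger. The proof is self-contained and covers every target $\alpha\in(0,1)$.

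## 1 Introduction

Large language models can be confidently wrong, and one remedy is to withhold any answer whose uncertainty score exceeds a threshold. The quantity to control is the *selection-conditioned error rate* (SCER), the probability of an error given that the answer is accepted. Bounding it by $\alpha$ amounts to making the mean of a signed loss nonpositive (Wang et al., 2026c). This loss is not monotone in the threshold, and Wang et al. (2026a) show that the largest empirically feasible threshold can miss the target.

Their remedy, SC-LEC, certifies a safe *anchor* on independent data and then searches at most $h$ calibration scores above it. Their main guarantee is Theorem 5 of that paper: with probability at least $1-\delta$ over certification, any returned design controls marginal SCER and meets an explicit retention floor. A design may qualify through the stability certificate SC-S (their Theorem 3) or the direct certificate SC-D (their Theorem 4). SC-S accounts for most of the proof. It uses a full-data reference, a lower bound on that reference's reserve, a leave-one-out decomposition, and a count of rank crossings on an event where all deleted samples remain feasible.

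We prove all three theorems without these objects. Let $\eta$ be the anchor margin, $f$ the probability that the rule abstains entirely, and $b$ the probability that it accepts a test point beyond the anchor. The split used by Wang et al. for SC-D bounds the linear risk by
$$
\mathcal R\le-\eta+\eta f+(1-\alpha)b .
$$
Our observation is that $\eta\le\alpha(1-b)$, because the margin is earned only on test points inside the anchor. Hence
$$
\mathcal R\le-\eta+\max\{\alpha,1-\alpha\}\,[\,b+(1-b)f\,].
$$
Inserting a rank bound for $b$ and a tail bound for $f$ turns the first display into SC-D and the second into a stronger form of SC-S. We also shorten the certification step, where choosing the largest element of a finite set replaces an analysis of the KL function.

## 2 Related Work

**Selective Prediction and Certification.** The trade-off between coverage and error was studied by El-Yaniv and Wiener (2010) and Geifman and El-Yaniv (2017). Inverting a tail bound to certify a risk, and correcting for a finite grid of candidates, are standard (Bates et al., 2021; Angelopoulos et al., 2025). We use two classical tools: the KL tail bound of Hoeffding (1963), which we reprove, and the rank symmetry that underlies conformal prediction (Vovk et al., 2005).

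**Stability for Non-Monotonic Losses.** Angelopoulos (2026) transfers risk from a full-data reference to a fitted rule and bounds the difference by rank crossings. The original proof of SC-S follows that approach. Aldirawi et al. (2026) treat finite grids, and Bai and Ramdas (2026) characterize validity under exchangeability through leave-one-out losses. None of these results is used here.

**Anchored Expansion.** The closest earlier argument is the SC-D proof of Wang et al. (2026a). The split into anchor and expansion contributions is theirs, as are the bound on the expansion probability and the certification protocol. Their Appendix C.2 also shows that the SC-S *condition* implies the SC-D *condition* when $\alpha\le1/3$. That comparison does not give the SC-S risk bound, and the implication fails at $\alpha=1/2$ (Section 4.2).

A retitled revision (Wang et al., 2026b) gives a short validity proof for a different rule, which always retains a certified anchor. Its budget is not valid for the scan studied here (Section 4.3). Our comparison covers the revision's main text only; we did not have access to its appendix on window scans.

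## 3 Method

This section states the results, and Appendix A proves them.

### 3.1 Setup and Linear Risk

An observation $W_i=(U_i,E_i)$ consists of an uncertainty score and an error indicator $E_i\in\{0,1\}$. The points $W_1,\dots,W_n$ are used for calibration, and $W_N$, with $N=n+1$, is the test point. Scores are almost surely distinct. Only their order matters, so ties may be broken by independent continuous keys.

Fix $\alpha\in(0,1)$ and define
$$
S_i(\lambda)=\mathbf 1\{U_i\le\lambda\},\qquad
g_i(\lambda)=(E_i-\alpha)S_i(\lambda),\qquad
T_k(\lambda)=\sum_{i=1}^k g_i(\lambda).
$$
The output $\bot$ accepts nothing, so $S_i(\bot)=g_i(\bot)=0$. A fitted threshold $\widehat\lambda$ has linear risk $\mathcal R=\mathbb E[g_N(\widehat\lambda)]$ and retention $r=\mathbb E[S_N(\widehat\lambda)]$. When $r>0$,
$$
\operatorname{SCER}=\frac{\mathbb E[E_NS_N(\widehat\lambda)]}{r}=\alpha+\frac{\mathcal R}{r}.
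\tag{1}
$$
It therefore suffices to show that $\mathcal R\le0$ and $r>0$.

### 3.2 Two Certificates from One Inequality

Let $W_1,\dots,W_N$ be i.i.d. Fix a buffer $c\ge0$, an integer radius $0\le h\le n$, and an anchor $\lambda_0$ with margin $\eta$, meaning that
$$
\mu_0:=\mathbb E[g_1(\lambda_0)]\le-\eta,\qquad 0<\eta<\alpha .
\tag{2}
$$
The *candidates* are $\lambda_0$ and the $h$ smallest calibration scores above $\lambda_0$, or all such scores if there are fewer than $h$. The anchored rule returns the largest candidate $\widehat\lambda$ with $T_n(\widehat\lambda)\le-c$, and returns $\bot$ if there is none.

Write $\operatorname{kl}(x\Vert y)=x\log\frac xy+(1-x)\log\frac{1-x}{1-y}$, with the usual endpoint conventions. For $0\le s<k\eta$, put
$$
q_{k,s}=\exp\!\left[-k\operatorname{kl}\!\left(\alpha-\frac sk\,\Big\Vert\,\alpha-\eta\right)\right]<1 .
$$
Let $p_0=\Pr(U_1\le\lambda_0)$ and $M_\alpha=\max\{\alpha,1-\alpha\}$. When $c+\alpha<N\eta$, let
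$$
\gamma=M_\alpha\,[\,h+(N-h)\,q_{N,c+\alpha}\,].
$$

**Theorem 1 (Anchored certificates).** *Assume (2) and $c<n\eta$. Then*
$$
r\ge p_0(1-q_{n,c})\ge\frac\eta\alpha(1-q_{n,c})>0
\tag{3}
$$
*and*
$$
\mathcal R\le-\eta(1-q_{n,c})+\frac{(1-\alpha)h}{N}.
\tag{4}
$$
*If $c+\alpha<N\eta$, then also*
$$
\mathcal R\le\frac{\gamma-N\eta}{N}<\frac{\gamma-c(1-q_{N,c})}{N}.
\tag{5}
$$

Since $\eta<\alpha$, the hypothesis $c+\alpha<N\eta$ already implies $c<n\eta$. Thus (5) contains Theorem 3 of Wang et al. (2026a), whose bound is the rightmost expression. Bound (4) is their Theorem 4, and (3) contains their retention corollary. By (1), each of the following conditions gives $\operatorname{SCER}\le\alpha$:
$$
\begin{aligned}
\textbf{SC-D:}\quad& c<n\eta \ \text{ and }\ (1-\alpha)h\le N\eta(1-q_{n,c});\\
\textbf{SC-S:}\quad& c+\alpha<N\eta \ \text{ and }\ \gamma\le c(1-q_{N,c}).
\end{aligned}
$$
By (5), the second requirement of SC-S can be relaxed to $\gamma\le N\eta$. Appendix A.2 proves the theorem.

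### 3.3 Certifying the Anchor from Data

Fix $m,n\ge1$ and $\delta\in(0,1)$. Let $D_{\rm sel}$, $D_{\rm cert}$, the calibration sample and the test point be independent parts of an i.i.d. sample, with $|D_{\rm cert}|=m$. The selection data determine a nonempty grid $\lambda_1,\dots,\lambda_L$. Let $\overline Y_j$ be the average of the shifted loss $g(\lambda_j)+\alpha$ over $D_{\rm cert}$, and set
$$
u(y)=\sup\{v\in[y,1]: m\operatorname{kl}(y\Vert v)\le\log(L/\delta)\},
\qquad u_j=u(\overline Y_j).
\tag{6}
$$

Using only $H=(D_{\rm sel},D_{\rm cert})$, the procedure either abstains or returns a *design*. A design consists of an anchor $\lambda_0=\lambda_{j^\star}$ with $u_{j^\star}<\alpha$, the margin $\widehat\eta=\alpha-u_{j^\star}$, and a pair $(c,h)$ satisfying SC-D or SC-S with $\eta=\widehat\eta$. Any measurable choice is allowed, which includes the anchor policies and parameter rules of SC-LEC. The anchored rule is then run on the calibration sample. Write $\mathcal R(H)$, $r(H)$ and $\operatorname{SCER}_H$ for the quantities of Section 3.1 conditional on $H$.

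**Theorem 2 (Main theorem; Wang et al., 2026a, Theorem 5).** *With probability at least $1-\delta$ over $H$, we have $\mathcal R(H)\le0$ and, if a design is returned,*
$$
\operatorname{SCER}_H\le\alpha,\qquad
r(H)\ge\frac{\widehat\eta}{\alpha}(1-q_{n,c})>0,
$$
*where $q_{n,c}$ is evaluated at $\eta=\widehat\eta$.*

Appendix A.3 shows that the certified margin is valid outside an event of probability at most $\delta$, and then applies Theorem 1.

### 3.4 Unrestricted Search

Wang et al. also state a bound for the rule $A_c$ that has no anchor. On any sample, $A_c$ returns the largest observed score at which the total loss is at most $-c$, or $\bot$ if there is none. Theorems 1 and 2 do not use this bound, and we include it for completeness.

Let $\rho^\star$ be the number of the $N$ scores accepted by $A_c$ fitted to all $N$ points. Let $\rho_i$ be the number of the $N$ scores accepted when $W_i$ is left out of the fit. Set $K^+=\max_i(\rho_i-\rho^\star)_+$ and $K^-=\max_i(\rho^\star-\rho_i)_+$, and let $F_c$ be the event that the full fit does not abstain.

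**Proposition 1 (Wang et al., 2026a, Theorem 2).** *For exchangeable observations with distinct scores, the linear risk of $A_c$ satisfies*
$$
N\mathcal R\le(1-\alpha)\mathbb E[K^+]+\alpha\,\mathbb E[K^-]-c\Pr(F_c).
$$
*If the right side is nonpositive and $r>0$, then $\operatorname{SCER}\le\alpha$.*

Here leave-one-out fits are part of the statement. The proof in Appendix A.4 condenses the original counting argument, and we claim no new idea for it.

## 4 Comparison and Examples

### 4.1 Structure of the Two Proofs

Table 1 lists the steps leading to the main theorem. The principal saving is in the first four rows: we fit the rule once and never refit it on an enlarged or deleted sample. The remaining rows are smaller economies.

| Step | Wang et al. (2026a) | This paper |
|---|---|---|
| Reserve of a full-data reference | Lemma 2 and a feasibility bound | Not needed |
| Leave-one-out risk decomposition | Theorem 1 | Not needed |
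| Joint feasibility and crossings of deleted fits | Lemma 5 | Not needed |
| SC-S risk bound | Combines the three steps above | Line (11) |
| Expansion probability | A second count over deleted samples | Rank of the test score |
| Retention | Separate corollary | Same split as the risk |
| Exponential bound | Derived for each tail | Derived once |
| Coverage of $u_j$ | Monotonicity of KL in both arguments and existence of a root | Largest element of a finite set |

*Table 1: Ingredients of the two proofs. Numbers in the middle column refer to the original paper.*

### 4.2 A Design That Passes SC-S and Fails SC-D

One cannot obtain SC-S just by quoting the SC-D theorem. Take $\alpha=1/2$, $\eta=0.4999$, $n=99$, $c=49$ and $h=90$. Then $c+\alpha<N\eta$, and
$$
q_{n,c}\approx0.2294,\qquad q_{N,c+\alpha}\approx0.2306,\qquad q_{N,c}\approx0.0268 .
$$
SC-S holds, since $\gamma\approx46.15$ and $c(1-q_{N,c})\approx47.69$. SC-D fails, since $(1-\alpha)h=45$ and $N\eta(1-q_{n,c})\approx38.52$. Our proof covers this design because it uses $\eta\le\alpha(1-b)$ before replacing $b$ by its upper bound $h/N$.

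### 4.3 Exact Counterexample without the Abstention Term

The rule of Wang et al. (2026b) may spend the whole budget $N\eta$ beyond the anchor. For the scan, the corresponding condition $(1-\alpha)h\le N\eta$ is not enough.

Let $U$ be uniform on $[0,1]$ and $E=\mathbf 1\{U>1/9\}$. Take $\alpha=3/4$, $\lambda_0=1/9$, $\eta=1/12$, $n=2$, $h=1$ and $c=1/10$. Then (2) holds, $c<n\eta$, and $(1-\alpha)h=N\eta$.

If neither calibration point lies in the anchor, the scan abstains. If both do, it returns $\lambda_0$. If exactly one does, it returns the other score, where the total loss is $-1/2$. The test point is therefore accepted and correct with probability $\frac19\cdot\frac{17}{81}=\frac{17}{729}$. It is accepted and wrong with probability $2\cdot\frac19\cdot\frac12\left(\frac89\right)^2=\frac{64}{729}$. Thus $\operatorname{SCER}=64/81>3/4$, so the abstention term cannot simply be dropped.

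## 5 Conclusion

The certified SCER guarantee of SC-LEC does not require stability analysis. Splitting the test loss at the anchor gives both certificates and the retention floor, once the margin is compared with the probability of expansion. The same argument improves SC-S by replacing the reserve $c(1-q_{N,c})$ with the full margin $N\eta$.

## A Proofs

### A.1 The Tail Bound

**Lemma 1 (Hoeffding, 1963).** *Let $\overline Y$ be the average of i.i.d. variables $Y_1,\dots,Y_k\in[0,1]$. If $0<p<1$ and $\mathbb E[Y_1]\le p\le a\le1$, then $\Pr(\overline Y\ge a)\le e^{-k\operatorname{kl}(a\Vert p)}$.*

*Proof.* For $z\ge1$, convexity gives $z^{Y_i}\le1+(z-1)Y_i$. By independence and Markov's inequality,
$$
\Pr(\overline Y\ge a)\le\bigl[z^{-a}(1-p+pz)\bigr]^k .
$$
If $a<1$, take $z=\frac{a(1-p)}{p(1-a)}\ge1$. The bracket becomes $\left(\frac pa\right)^a\left(\frac{1-p}{1-a}\right)^{1-a}=e^{-\operatorname{kl}(a\Vert p)}$. If $a=1$, let $z\to\infty$. ∎

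### A.2 Anchored Certificates

*Proof of Theorem 1.* Set
$$
f=\Pr(\widehat\lambda=\bot),\qquad
B=\{\widehat\lambda\ne\bot,\ \lambda_0<U_N\le\widehat\lambda\},\qquad
b=\Pr(B).
$$
Every candidate is at least $\lambda_0$, so $S_N(\widehat\lambda)=\mathbf 1\{\widehat\lambda\ne\bot\}S_N(\lambda_0)+\mathbf 1_B$. The threshold $\widehat\lambda$ is independent of $W_N$. Taking expectations, with and without the factor $E_N-\alpha$, and using (2) gives
$$
\mathcal R\le-\eta(1-f)+(1-\alpha)b,\qquad r=p_0(1-f)+b .
\tag{7}
$$

**Expansion.** On $B$, fewer than $h$ calibration scores lie strictly between $\lambda_0$ and $U_N$. So $U_N$ is among the $h$ smallest of those $U_1,\dots,U_N$ that exceed $\lambda_0$. At most $h$ indices have this property, and all $N$ indices are equally likely to have it. Hence
$$
b\le h/N .
\tag{8}
$$

**Abstention.** If $\widehat\lambda=\bot$, then $T_n(\lambda_0)>-c$. Since $g_N\ge-\alpha$, also $T_N(\lambda_0)>-c-\alpha$. Lemma 1, with $Y_i=g_i(\lambda_0)+\alpha$, $p=\alpha-\eta$ and $a=\alpha-s/k$, gives $\Pr\{T_k(\lambda_0)>-s\}\le q_{k,s}$ for $0\le s<k\eta$. Hence
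$$
f\le q_{n,c},\qquad\text{and}\qquad f\le q_{N,c+\alpha}\ \text{ if } c+\alpha<N\eta .
\tag{9}
$$

**Margin.** We have $g_N(\lambda_0)\ge-\alpha S_N(\lambda_0)$, and $B$ is disjoint from $\{U_N\le\lambda_0\}$. Hence
$$
\eta\le\alpha p_0\le\alpha(1-b).
\tag{10}
$$

**The three bounds.** Substituting (8)–(10) into (7) gives (3) and (4). If $c+\alpha<N\eta$, the same facts give
$$
\mathcal R+\eta\ \le\ \eta f+(1-\alpha)b\ \le\ M_\alpha\,[\,b+(1-b)f\,]\ \le\ \frac\gamma N .
\tag{11}
$$
The last step replaces $b$ by $h/N$ and $f$ by $q_{N,c+\alpha}$. This is valid because $b+(1-b)f=1-(1-b)(1-f)$ is nondecreasing in each variable on $[0,1]^2$. Finally, $c(1-q_{N,c})\le c<N\eta$, which completes (5). ∎

### A.3 Certified Control

*Proof of Theorem 2.*

**Coverage.** Condition on $D_{\rm sel}$, which fixes the grid. Fix $j$, and let $\theta_j$ be the mean of the shifted loss $g(\lambda_j)+\alpha$. We claim that $\Pr(u_j<\theta_j)\le\delta/L$.

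If $\theta_j\in\{0,1\}$, then $u_j\ge\overline Y_j=\theta_j$ almost surely. Suppose $0<\theta_j<1$. The shifted loss lies in $\{0,\alpha,1\}$, so $\overline Y_j$ has finitely many possible values. If none satisfies $u(y)<\theta_j$, the claim is immediate. Otherwise let $y$ be the largest that does. Then $y\le u(y)<\theta_j$, so (6) forces $m\operatorname{kl}(y\Vert\theta_j)>\log(L/\delta)$. Apply Lemma 1 to one minus the shifted loss, with $p=1-\theta_j$ and $a=1-y$. Since $\operatorname{kl}(1-y\Vert1-\theta_j)=\operatorname{kl}(y\Vert\theta_j)$,
$$
\Pr(u_j<\theta_j)\le\Pr(\overline Y_j\le y)\le e^{-m\operatorname{kl}(y\Vert\theta_j)}\le\delta/L .
$$
A union bound over $j$, followed by averaging over $D_{\rm sel}$, shows that with probability at least $1-\delta$ we have $\theta_j\le u_j$ for every $j$.

**Conditional risk.** Fix such an $H$. If the procedure abstains, then $\mathcal R(H)=0$. Otherwise the chosen anchor satisfies
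$$
\mu_0=\theta_{j^\star}-\alpha\le-\widehat\eta<0 .
$$
Moreover $u_{j^\star}>0$, because $u(y)\ge y$ and $u(0)=1-(\delta/L)^{1/m}>0$. So $\widehat\eta<\alpha$, and (2) holds with $\eta=\widehat\eta$.

Given $H$, the design is fixed and $W_1,\dots,W_N$ are still i.i.d. Theorem 1 therefore applies. It gives $\mathcal R(H)\le0$, by (4) under SC-D and by (5) under SC-S, and it gives the retention floor by (3). Identity (1) then yields $\operatorname{SCER}_H\le\alpha$. ∎

### A.4 Unrestricted Search

*Proof of Proposition 1.* Let $V_i$ be the rank of $U_i$ among all $N$ scores. The set $I=\{i:V_i\le\rho_i\}$ indexes the points that are accepted when left out. By exchangeability and the symmetry of $A_c$,
$$
N\mathcal R=\mathbb E\sum_{i\in I}(E_i-\alpha).
$$
The full fit accepts $I^\star=\{i:V_i\le\rho^\star\}$, and by definition $\sum_{i\in I^\star}(E_i-\alpha)\le-c\,\mathbf 1_{F_c}$. The ranks are distinct integers, and $\rho^\star-K^-\le\rho_i\le\rho^\star+K^+$ for every $i$. So $I$ arises from $I^\star$ by adding at most $K^+$ indices and removing at most $K^-$. Each addition raises the sum by at most $1-\alpha$, and each removal raises it by at most $\alpha$. Taking expectations proves the bound, and (1) gives the SCER statement. ∎
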